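# The Limits of vqSGD: Optimal Gradient Averaging without Shared Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ workers holds a vector in the unit ball of $\mathbb R^d$ and sends one of $m$ messages, using only its own randomness. A server estimates the average. We determine the minimax mean squared error up to absolute constants for all $N$, $d$ and $m\le 2^d$. The encoders may be biased and may differ between workers, and the decoder may be nonlinear. It follows that the cross-polytope and Reed–Muller schemes of vqSGD are order-optimal for their alphabet size when $N\ge d$, so no protocol removes their apparent $\log d$ overhead. The simplex and Hadamard schemes are order-optimal precisely when $N\gtrsim d^3$. For $d\le N\le d^3$, their error $d^2/N$ can be lowered to $\sqrt{d/N}$ and no further. For $m\le d$ we also find the exact limit of the error as $N\to\infty$. The lower bounds combine information inequalities with Gromov's waist theorem and a Borsuk–Ulam halving argument.

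## 1 Introduction

Every iteration of distributed stochastic gradient descent requires a server to average the gradients of its workers. In high dimension, sending the gradients dominates the cost of this step, so they are quantized first.

The vqSGD framework of Gandikota, Kane, Maity and Mazumdar [6] does this without shared randomness. A worker writes its gradient as a convex combination of a fixed set of points, samples one of them, and sends its index. For points of norm at most $R$, the required number of bits is shown in [6] to be $\Theta(d/R^2)$, up to an additive $O(\log d)$.

The main efficient schemes of [6] send only $\log_2 d+O(1)$ bits, so they lie inside this additive term. Moreover, a lower bound on point sets does not exclude protocols that accept some bias, give workers different codebooks, or decode all messages jointly. For such protocols the known lower bound at these message lengths is of order $d/(N\log m)$ [16]. This leaves a gap of $\log d$ for the cross-polytope and $d\log d$ for the simplex. The bound is attained with shared randomness [5], so a better one must use its absence.

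**Our Contribution:** Let $\mathcal E(N,d,m)$ be the minimax mean squared error without shared randomness. For all $N,d\ge1$ and $1\le m\le 2^d$, we prove (Theorems 2 and 6)

$$
\mathcal E(N,d,m)\asymp
\begin{cases}
\min\left\{1,\ \dfrac{d+1-m}{d}+\sqrt{\dfrac dN}\right\}, & m\le d,\\[3mm]
\min\left\{1,\ \sqrt{\dfrac dN},\ \dfrac{d}{N\log(m/d)}\right\}, & m>d.
\end{cases}\tag{1}
$$

Thus, for $N\ge d$ and $a\ge1$, a budget of $\log_2d+a$ bits is worth only as much as $a$ bits with shared randomness. With $d+k$ messages, $1\le k\le d$, the last term in (1) has order $d^2/(kN)$. Near $m=d$ there is a long range of $N$ in which the *squared* error decays like $N^{-1/2}$.

For $m\le d$, the error has a positive floor, which we compute exactly (Theorem 3):

$$
\inf_N\mathcal E(N,d,m)=\lim_{N\to\infty}\mathcal E(N,d,m)=\left(\frac{\gamma_{d+1-m}}{\gamma_d}\right)^2,
\qquad \gamma_k=\sqrt2\,\frac{\Gamma(\frac{k+1}2)}{\Gamma(\frac k2)}.\tag{2}
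$$

This equals $1-m/d+O(1/d)$. With $o(d)$ messages, no number of workers does appreciably better than outputting zero. For one bit per worker in the plane, the floor is $4/\pi^2$.

| Messages $m$ | vqSGD scheme and error | Earlier lower bound, all protocols | Optimal error |
|---|---|---|---|
| $d/2$ | none | $\frac d{N\log d}$ | $1$ |
| $d$ | none | $\frac d{N\log d}$ | $\frac1d+\sqrt{d/N}$ |
| $d+1$ | Simplex, Hadamard: $\frac{d^2}N$ | $\frac d{N\log d}$ | $\min\{\sqrt{d/N},\frac{d^2}N\}$ |
| $2d$ | Cross-polytope, Reed–Muller: $\frac dN$ | $\frac d{N\log d}$ | $\frac dN$ |
| $d^3$ to $2^d$ | Gaussian: $\frac d{N\log m}$ | $\frac d{N\log m}$ | $\frac d{N\log m}$ |

*Table 1: Orders of the error for $N\ge d$.*

**Organization:** Sec. 2 reviews earlier work and Sec. 3 fixes the model. Sec. 4 gives the scheme that attains (1). Sec. 5 proves (2), and Sec. 6 proves the lower bound in (1).

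## 2 Related Work

**Distributed Mean Estimation:** Suresh et al. [16] derived the lower bound $\min\{1,d/(N\log m)\}$ from statistical bounds of Zhang et al. [21]. Chen, Kairouz and Özgür [5] matched it using shared randomness. The recent scheme of [10] uses no shared randomness and attains error $O(d/N)$ with $O(d)$ messages at a constant level of local privacy. By (1), dropping privacy cannot improve this order when $N\ge d$.

**Private Coins:** The closest lower bound is due to Acharya and Sun [1]. For frequency estimation, they use the kernel of each encoder to construct input distributions with identical message laws. As observed in [5], their bound transfers to mean estimation. It gives squared error $\Omega(1/m^2)$ when $m<d/4$ and $N>12(m+1)^2$. We also use indistinguishable inputs, and (2) replaces this floor by the exact one.

**Polytopes with Few Vertices:** If a polytope with $m$ vertices of norm at most $R$ contains the unit ball, then $R^2\gtrsim d/\log(m/d)$. This is due to Bárány–Füredi [2], Carl–Pajor [4] and Gluskin [8] for $m\ge2d$, and to Tikhomirov [19] for $m\le2d$. Matching polytopes are known in both ranges [11, 19]. So the last term of (1) was already known to be the best order for vqSGD point sets. Our lower bound holds for all protocols, and letting $N\to\infty$ in it recovers these geometric bounds.

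**Techniques:** Lemma 9 is a van Trees argument [7], a method applied to communication constraints in [3]. Lemma 8 uses optimality conditions familiar from rate-distortion theory, in the spirit of [15]. In Lemma 13, repeated halving follows Talagrand [17], and the search for many coordinates of maximal modulus is a nonlinear version of a lemma of Milman [13].

## 3 Preliminaries

Let $B$ be the Euclidean unit ball of $\mathbb R^d$, and let $\Delta_m$ be the set of probability vectors on $[m]$. Logarithms are natural unless marked, $t_+=\max\{t,0\}$, and $\lesssim,\gtrsim,\asymp$ hide absolute constants. We write $D$, $H$ and $I$ for relative entropy, entropy and mutual information.

**Definition 1.** An *encoder* is a map $W:B\to\Delta_m$, with coordinates $W_y$. A *protocol* consists of encoders $W^1,\dots,W^N$ and a decoder $\hat x:[m]^N\to\mathbb R^d$. On inputs $x_1,\dots,x_N$, the messages $Y_i\sim W^i(x_i)$ are independent. The *error* of the protocol is
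$$
\mathcal R=\sup_{x_1,\dots,x_N\in B}\mathbb E\|\hat x(Y)-\bar x\|^2,\qquad \bar x=\frac1N\sum_i x_i.
$$
The infimum of $\mathcal R$ over protocols is $\mathcal E(N,d,m)$.

By Jensen's inequality, randomizing the decoder does not help. Clearly $\mathcal E\le1$, and $\mathcal E$ is nonincreasing in $m$.

Throughout, $G$ is a standard Gaussian vector in $\mathbb R^d$. The *Gaussian width* of a nonempty compact set $Z$ is $w(Z)=\mathbb E\max_{x\in Z}\langle G,x\rangle$. It is nonnegative, translation invariant and additive under Minkowski sums. The number $\gamma_k$ in (2) is the expected norm of a standard Gaussian in $\mathbb R^k$, and $k/2\le\gamma_k^2\le k$.

We use four known results.

**Fact A (Borsuk–Ulam).** Every continuous odd map $S^r\to\mathbb R^r$ has a zero.

**Fact B (Waist theorem; [9], [12, Theorem 1]).** Let $0\le r\le d-1$. Every continuous map $S^{d-1}\to\mathbb R^r$ has a fiber $Z$ such that, for every $t>0$, the geodesic $t$-neighborhood of $Z$ has at least the volume of the $t$-neighborhood of an equator $S^{d-1-r}$.

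**Fact C (Low $M^*$ estimate; [14], [20, Theorem 9.4.2]).** There is an absolute constant $C_0$ with the following property. For every symmetric compact convex $T\subset\mathbb R^d$ and $1\le k<d$, some subspace $L$ of dimension $d-k$ satisfies $T\cap L\subseteq C_0k^{-1/2}w(T)\,B$.

**Fact D (Transport inequality; [18]).** A random vector $X$ with law $\nu$ can be coupled with a standard Gaussian $G'$ so that $\mathbb E\|X-G'\|^2\le2D(\nu\,\|\,\mathcal N(0,I_d))$. In particular, $\|\mathbb EX\|^2$ obeys the same bound.

## 4 Quantization Scheme

Call a finite set $C\subset\mathbb R^r$ *admissible with radius $R$* if its convex hull contains the unit ball and its points have norm at most $R$. Sampling from a convex representation, as in [6], gives an unbiased quantizer with $|C|$ messages and variance at most $R^2$. The following bounds are known [11, 19], and we include a proof for completeness.

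**Lemma 1.**

(a) For $r,j\ge1$, there is an admissible set in $\mathbb R^r$ with at most $r+j$ points and $R^2\le2r^2/\min\{j,r\}$.

(b) For $d<m\le2^d$, there is an admissible set in $\mathbb R^d$ with at most $m$ points and $R^2\lesssim d/\log(m/d)$.

*Proof.* Split the coordinates into blocks. Let $C_l$ be admissible with radius $R_l$ in block $l$, and put $R^2=\sum_lR_l^2$. A point $x$ of the unit ball, with nonzero blocks $x_l$, can be written as
$$
x=\sum_l\frac{R_l\|x_l\|}{R}\cdot\frac R{R_l}\frac{x_l}{\|x_l\|}.
$$
The weights $R_l\|x_l\|/R$ sum to at most one, and the remaining weight can be placed at the origin. Hence $\bigcup_l(R/R_l)C_l$ is admissible with radius $R$.

For (a), use $\min\{j,r\}$ blocks of sizes $r_l\le2r/\min\{j,r\}$. In each block take a regular simplex of inradius one, which has $r_l+1$ vertices and radius $r_l$.

For $m<16d$, part (b) follows from (a) with $j=m-d$. Otherwise let $b=\lfloor\log_{16}(m/d)\rfloor$, and use $\lceil d/b\rceil$ blocks of size at most $b$. In a block of size $a$, take the points of $a^{-1/2}\mathbb Z^a$ of norm at most two. They are admissible because lattice cells have diameter one. The corresponding integer vectors have $\ell_1$ norm at most $2a$, so there are at most $2^a\binom{3a}a\le16^a$ of them. In total there are at most $d\,16^b\le m$ points, and $R^2\le8d/b$. ∎

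When $m$ is close to $d$, these sets have a large radius. Our scheme lets each worker discard a few coordinates and spend the freed messages on reducing variance. Different workers discard different coordinates, which keeps the total bias small.

**Theorem 2.** The upper bound in (1) holds.

*Proof.* For $m>d$, Lemma 1(b) and averaging give $\mathcal E\lesssim d/(N\log(m/d))$. Since $\mathcal E\le1$, it remains to prove that, for $N\ge d$,
$$
\mathcal E(N,d,m)\le\frac{(d+1-m)_+}{d}+4\sqrt{d/N}.\tag{3}
$$
Put $s_*=d^{3/2}/\sqrt N$, so that
$$
\frac{s_*}d=\frac{d^2}{s_*N}=\sqrt{d/N}.\tag{4}
$$
Let $j=\lceil s_*\rceil\le d$ and $t=(d-m+j)_+$. Then $t\le(d+1-m)_++s_*$. If $t\ge d$, the right side of (3) is at least one, so assume $t<d$.

Worker $i$ discards the coordinates $(i-1)t+1,\dots,it$, taken modulo $d$. It quantizes the other $r=d-t$ coordinates using Lemma 1(a). This takes at most $r+j\le m$ messages and has variance at most $2d^2/j$. The server averages the decoded points.

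Let $P_i$ project onto the coordinates discarded by worker $i$. Each coordinate is discarded at most $\lceil Nt/d\rceil$ times, so the squared bias is
$$
\Big\|\frac1N\sum_iP_ix_i\Big\|^2
\le\max_{\|\theta\|=1}\Big(\frac1N\sum_i\|P_i\theta\|\Big)^2
\le\max_{\|\theta\|=1}\frac1N\sum_i\|P_i\theta\|^2
\le\frac td+\frac1N.\tag{5}
$$
Adding the variance $2d^2/(jN)$ and using (4) gives (3). ∎

## 5 The Error Floor of Small Alphabets

**Theorem 3.** For $1\le m\le d$, equation (2) holds.

We need two lemmas. Call an encoder *regular* if it is continuous and all its coordinates are strictly positive.

**Lemma 4.** Restricting to regular encoders does not change $\mathcal E(N,d,m)$.

*Proof.* Projecting $\hat x$ onto $B$ does not increase the error, so assume that it takes values in $B$. Fix $\eta\in(0,1)$. Choose finitely many $z_l\in B$ and a continuous partition of unity $(\phi_l)$ on $B$ with $\phi_l(x)=0$ whenever $\|x-z_l\|>\eta$.

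Replace each $W^i(x)$ by $\sum_l\phi_l(x)W^i(z_l)$. This amounts to moving each input independently by at most $\eta$, so $\sqrt{\mathcal R}$ increases by at most $\eta$. Next, replace each message by a uniform one with probability $\eta$. This increases $\mathcal R$ by at most $4N\eta$ and makes the encoders regular. Let $\eta\to0$. ∎

In all lower bounds below, the encoders are assumed regular.

**Lemma 5.** For $0\le r\le d-1$, every continuous map $S^{d-1}\to\mathbb R^r$ has a fiber $Z$ with $w(Z)\ge\gamma_{d-r}$.

*Proof.* Take $Z$ from Fact B, and let $\theta$ be uniform on the sphere. Then $w(Z)=\gamma_d\,\mathbb E\cos\operatorname{dist}(\theta,Z)$, where the distance is geodesic. By Fact B, this distance is stochastically dominated by the distance to $S^{d-1-r}$. Cosine decreases on $[0,\pi]$, so $w(Z)\ge w(S^{d-1-r})=\gamma_{d-r}$. ∎

**Proof of Theorem 3.** Apply Lemma 5 to the first $m-1$ coordinates of $W^i$. We obtain a set $Z_i$ on which $W^i$ is constant, with $w(Z_i)\ge\gamma_{d+1-m}$. All inputs in $Z_1\times\dots\times Z_N$ produce the same law of $Y$, and hence the same vector $z=\mathbb E\hat x(Y)$. By Jensen's inequality,
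$$
\frac1N(Z_1+\dots+Z_N)\subseteq z+\sqrt{\mathcal R}\,B.
$$
Taking widths gives $\gamma_{d+1-m}\le\gamma_d\sqrt{\mathcal R}$ for every $N$.

For the upper bound, the case $m=1$ is trivial. Otherwise let $P_1,P_2,\dots$ be independent uniformly random orthogonal projections of rank $d+1-m$. For a unit vector $\theta$, we have $\mathbb E\|P_i\theta\|=\gamma_{d+1-m}/\gamma_d$. The functions $\theta\mapsto\|P_i\theta\|$ are 1-Lipschitz. The strong law of large numbers on a countable dense set therefore gives, almost surely,
$$
\max_{\|\theta\|=1}\frac1N\sum_{i\le N}\|P_i\theta\|\longrightarrow\frac{\gamma_{d+1-m}}{\gamma_d}.
$$
Fix one sequence with this property. Worker $i$ quantizes $x_i-P_ix_i$ with a regular simplex of inradius one in $\ker P_i$, which has $m$ vertices. The variance of the average is at most $(m-1)^2/N$. The first inequality in (5) bounds the bias for all inputs at once, and the claim follows. ∎

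*Remark 1.* Different encoders are essential here. If all workers use the same encoder and $m\le d$, Lemma 4 and Fact A give a unit vector $x$ with $W(x)=W(-x)$. The error is then at least one.

## 6 Lower Bound for All Protocols

**Theorem 6.** The lower bound in (1) holds.

For $m>d$ there may be no indistinguishable inputs. We instead construct, for each encoder, inputs that correlate with a Gaussian vector while their messages reveal little about it. Sec. 6.1 expresses this tradeoff by a number $\Phi$ and shows that a large $\Phi$ forces a large error. Secs. 6.2 and 6.3 bound $\Phi$ from below. We assume $m\le2^d$ throughout.

### 6.1 Inputs Adapted to an Encoder

Define the compact convex set
$$
K(W)=\operatorname{conv}\{(x,W(x)):x\in B\}.
$$
A pair $(x,p)\in K(W)$ describes a random input with mean $x$ and message law $p$. Up to a constant, such pairs can be treated as ordinary inputs.

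**Lemma 7.** If $(x_i,p_i)\in K(W^i)$ and $Y_i\sim p_i$ independently, then $\mathbb E\|\hat x(Y)-\bar x\|^2\le66\,\mathcal R$.

*Proof.* Realize the pairs by independent inputs $X_i$. Their average is within mean squared distance $1/N$ of $\bar x$, so the left side is at most $2\mathcal R+2/N$. It suffices to show that $\mathcal R\ge1/(32N)$.

For this, take the inputs $X_i$ independent and uniform on $B$. They remain independent given the messages, so
$$
\mathcal R\ge\frac1{N^2}\sum_i\mathbb E\big\|X_i-\mathbb E[X_i\mid Y_i]\big\|^2.
$$
Any $m$ balls of radius $1/4$ cover at most a fraction $m4^{-d}\le1/2$ of $B$. Each summand is therefore at least $1/32$. ∎

**Lemma 8.** For every regular $W$ and $\lambda>0$, there is a Borel map $g\mapsto(x_g,p_g)$ from $\mathbb R^d$ to $K(W)$ such that the quantities
$$
q=\mathbb Ep_G,\qquad f_g(y)=\lambda\log\frac{p_g(y)}{q(y)},\qquad
\beta(g)=\langle g,x_g\rangle-\lambda D(p_g\|q),\qquad\Phi=\mathbb E\beta(G)
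$$
satisfy the following for all $g\in\mathbb R^d$, $x\in B$ and $y\in[m]$:

(i) $\langle g,x\rangle\le\beta(g)+\langle W(x),f_g\rangle$;

(ii) $\mathbb Ee^{f_G(y)/\lambda}=1$ and $\mathbb Ef_G(y)\le0$;

(iii) $\Phi\ge0$ and $\sum_yW_y(x)\,\mathbb E[f_G(y)_+]\le\sqrt{2\lambda\Phi}$.

*Proof.* Let $\eta=\min_{x,y}W_y(x)>0$. On the compact set of $q\in\Delta_m$ with all coordinates at least $\eta$, the function
$$
J(q)=\mathbb E\max_{(x,p)\in K(W)}\{\langle G,x\rangle-\lambda D(p\|q)\}
$$
is continuous. Choose a maximizer $q$. By the measurable maximum theorem, there is a Borel choice $(x_g,p_g)$ of inner maximizers. With $\bar p=\mathbb Ep_G$,
$$
J(\bar p)\ge\mathbb E\big[\langle G,x_G\rangle-\lambda D(p_G\|\bar p)\big]=J(q)+\lambda D(\bar p\|q).
$$
Hence $\bar p=q$. This and Jensen's inequality give (ii).

The derivative of the inner objective at $(x_g,p_g)$ in the direction of $(x,W(x))$ is nonpositive. That is,
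$$
\langle g,x-x_g\rangle\le\langle W(x)-p_g,f_g\rangle.
$$
Since $\langle p_g,f_g\rangle=\lambda D(p_g\|q)$, this is (i).

Taking expectations in (i) and using (ii) gives $0\le-\sum_yW_y(x)\mathbb Ef_G(y)\le\Phi$. The inequality $e^t\ge1+t+t_+^2/2$ and (ii) give $\mathbb E[f_G(y)_+^2]\le-2\lambda\mathbb Ef_G(y)$. Thus $\sum_yW_y(x)\mathbb E[f_G(y)_+^2]\le2\lambda\Phi$, and (iii) follows from Cauchy–Schwarz. ∎

**Lemma 9.** Fix $\lambda>0$, and let $\bar\Phi$ be the average of $\Phi$ over the $N$ encoders. Then
$$
\mathcal R\ge\frac1{132}\min\Big\{\frac{\bar\Phi^2}d,\frac{\lambda\bar\Phi}N\Big\}.
$$

*Proof.* Let $(x^i_g,p^i_g)$ and $q^i$ be given by Lemma 8 for $W^i$. Put
$$
a=\frac1N\sum_i\mathbb E\langle G,x^i_G\rangle,\qquad h=\frac1N\sum_i\mathbb ED(p^i_G\|q^i),
$$
so that $a=\bar\Phi+\lambda h$.

Let $\Theta,\Xi_1,\dots,\Xi_N$ be independent standard Gaussian vectors, and set $G_i=(\Theta+\Xi_i)/\sqrt2$. Given these vectors, draw $Y_i\sim p^i_{G_i}$ independently. Define
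$$
(u_i(\theta),\pi_i(\theta))=\mathbb E\big[(x^i_{G_i},p^i_{G_i})\mid\Theta=\theta\big]\in K(W^i),\qquad u=\frac1N\sum_iu_i.
$$
Given $\Theta$, the messages are independent with laws $\pi_i(\Theta)$. By Lemma 7,
$$
\mathbb E\|u(\Theta)-\hat x(Y)\|^2\le66\,\mathcal R.\tag{6}
$$

Let $V_i=(\nabla\log\pi_{i,Y_i})(\Theta)$ and $V=\sum_iV_i$. Differentiating the Gaussian convolution that defines $\pi_i$ shows that $V_i=\mathbb E[\Xi_i\mid\Theta,Y_i]$. Given $\Theta$, the $V_i$ are independent and centered. By Fact D,
$$
\mathbb E\|V_i\|^2\le2I(\Xi_i;Y_i\mid\Theta)\le2I(\Theta,\Xi_i;Y_i)=2\,\mathbb ED(p_G^i\|q^i).
$$
Consequently,
$$
\mathbb E\|\Theta-V\|^2\le d+2Nh.\tag{7}
$$

Gaussian integration by parts, applied to $\prod_i\pi_{i,y_i}(\theta)$ for each $y\in[m]^N$, gives $\mathbb E\langle\Theta-V,\hat x(Y)\rangle=0$. Also $\mathbb E\langle V,u(\Theta)\rangle=0$. Since $\mathbb E[\Theta\mid G_i]=G_i/\sqrt2$, we obtain
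$$
\mathbb E\langle\Theta-V,\,u(\Theta)-\hat x(Y)\rangle=\mathbb E\langle\Theta,u(\Theta)\rangle=a/\sqrt2.
$$
Cauchy–Schwarz, (6) and (7) now give
$$
132\,\mathcal R\ge\frac{a^2}{d+2Nh}\ge\frac{\bar\Phi^2+2\lambda\bar\Phi h}{d+2Nh}\ge\min\Big\{\frac{\bar\Phi^2}d,\frac{\lambda\bar\Phi}N\Big\}.\qquad∎
$$

The next lemma is our tool for bounding $\Phi$ from below. It rounds $f_G$ to a vector of small entropy and then chooses an input independent of that vector.

**Lemma 10.** Use the notation of Lemma 8. Let $S\subseteq[m]$, and let $Z\subseteq B$ be a nonempty compact set on which $W_y$ is constant for each $y\notin S$. Let $0<\mu\le1$. Suppose that, for each $y\in S$, the number $\tau_y>0$ is such that $U_y=\lfloor f_G(y)_+/\tau_y\rfloor$ has mean at most $\mu$. Then
$$
w(Z)\le\Phi+2\mu^{1/4}\sqrt{|S|}+2\max_{x\in B}\sum_{y\in S}\tau_yW_y(x).
$$

*Proof.* The geometric law maximizes entropy at a given mean, so
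$$
H(U_y)\le\log(1+\mu)+\mu\log(1+1/\mu)\le2\sqrt\mu.
$$
Thus the finitely valued vector $U=(U_y)_{y\in S}$ satisfies $H(U)\le2|S|\sqrt\mu$.

The law of $G$ given $U=u$ has relative entropy $\log(1/\Pr[U=u])$ with respect to the standard Gaussian. Apply Fact D to each of these conditional laws. This yields a standard Gaussian $G'$, independent of $U$, with $\mathbb E\|G-G'\|^2\le2H(U)$. Let $X$ be a Borel choice of maximizer of $\langle G',\cdot\rangle$ on $Z$. Then $X$ is independent of $U$, and
$$
\mathbb E\langle G,X\rangle\ge w(Z)-2\mu^{1/4}\sqrt{|S|}.
$$
On the other hand, Lemma 8(i) gives
$$
\langle G,X\rangle\le\beta(G)+\sum_{y\notin S}W_y(X)f_G(y)+\sum_{y\in S}W_y(X)\tau_y(U_y+1).
$$
The coefficients in the first sum are constant, so its expectation is nonpositive by Lemma 8(ii). By independence, the second sum has expectation at most $(1+\mu)\max_x\sum_{y\in S}\tau_yW_y(x)$. ∎

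### 6.2 Large Alphabets

**Proposition 11.** For $2d\le m\le2^d$,
$$
\mathcal E(N,d,m)\gtrsim\min\Big\{1,\frac d{N\log(m/d)}\Big\}.
$$

*Proof.* Set
$$
\mu=\Big(\frac d{64m}\Big)^2,\qquad\ell=\log(1+1/\mu),\qquad\tau=\frac{\sqrt d}8,\qquad\lambda=\frac\tau\ell.
$$
For any of the encoders, take $S=[m]$, $Z=B$ and $\tau_y=\tau$. By Lemma 8(ii) and Markov's inequality, $\Pr[U_y\ge j]\le e^{-j\ell}$ for $j\ge1$. Hence $\mathbb EU_y\le1/(e^\ell-1)=\mu$.

Lemma 10 gives $\sqrt{d/2}\le\Phi+\sqrt d/4+\sqrt d/4$, so $\Phi\ge\sqrt d/5$. Since $\ell\asymp\log(m/d)$, Lemma 9 completes the proof. ∎

### 6.3 Alphabets of Size Close to $d$

**Proposition 12.** For integers $1\le s\le d$,
$$
\mathcal E(N,d,d+s)\gtrsim\min\Big\{\frac sd,\frac{d^2}{sN}\Big\}.
$$

Consider the changes of mean that an encoder hides completely:
$$
T(W)=\{(x-x')/2:\ (x,p),(x',p)\in K(W)\text{ for some }p\}.
$$
This set is compact, convex and symmetric. If it is wide for many workers, the error is large. The key lemma says that if it is narrow, then some set of about $s$ messages is rarely used *on every input*.

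**Lemma 13.** There is an absolute constant $C_1$ with the following property. Let $m=d+s$ with $1\le s\le d$, and let $W$ be regular with $w(T(W))\le\sqrt s$. For any positive weights $\sigma_1,\dots,\sigma_m$, there is a set $S\subseteq[m]$ with $|S|\ge2s$ and
$$
\max_{x\in B}\sum_{y\in S}\sigma_yW_y(x)\le C_1\frac sd\,\max_{x\in B}\sum_{y=1}^m\sigma_yW_y(x).
$$

*Proof.* For $S\subseteq[m]$, define
$$
\omega(S)=\max_{x\in B}\frac12\sum_{y\in S}\sigma_y\big(W_y(x)+W_y(-x)\big).
$$
We show how to nearly halve $|S|$ and $\omega(S)$ at the same time, and then iterate.

*Step 1: approximating linear functions.* Let $1\le k<d$ and $\varepsilon=2C_0\sqrt{s/k}$. By Fact C, there is a subspace $L$ of dimension $d-k$ with $T(W)\cap L\subseteq(\varepsilon/2)B$. Let $\mathcal F\subset C(B)$ be spanned by the functions $W_y$ and the linear functions $\langle u,\cdot\rangle$ with $u\in L^\perp$.

Let $\nu$ be a signed measure of total variation one that annihilates $\mathcal F$. Since $1=\sum_yW_y\in\mathcal F$, it has the form $(\nu_1-\nu_2)/2$ for probability measures $\nu_1,\nu_2$. These measures induce the same message law, so $\int x\,d\nu\in T(W)$. This vector is also orthogonal to $L^\perp$, and therefore has norm at most $\varepsilon/2$. By the Hahn–Banach and Riesz theorems, $\langle\theta,\cdot\rangle$ is within uniform distance $\varepsilon/2$ of $\mathcal F$ for every unit vector $\theta$.

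Thus, for each unit $\theta\in L$, there is $(f,u)\in\mathbb R^m\times L^\perp$ with
$$
\max_{x\in B}\big|\langle W(x),f\rangle-\langle\theta+u,x\rangle\big|<\varepsilon.\tag{8}
$$
The solutions of (8) form a convex set, and each remains a solution for nearby $\theta$. A partition of unity therefore gives a continuous choice $(f(\theta),u(\theta))$ on the unit sphere of $L$. Negating $\theta$, $f$ and $u$ preserves (8). Passing to the odd part, we may assume that the choice is odd.

*Step 2: one halving.* Suppose that $\varepsilon<1$ and $|S|=n>k+s$, which implies $k<d$. We claim that some $S'\subseteq S$ satisfies
$$
|S'|=\Big\lceil\frac{n-k-s}2\Big\rceil,\qquad\omega(S')\le\frac{\omega(S)}{2(1-\varepsilon)}.\tag{9}
$$

Put $j=n-k-s$. For $v\in\mathbb R^S$, let $v_1^*\ge\dots\ge v_n^*$ be the absolute values of its coordinates. For $1\le i<j$, define $\psi_i(v)$ as follows. If $v_i^*=v_{i+1}^*$, set $\psi_i(v)=0$. Otherwise let $y$ be the least label among the $i$ coordinates of largest modulus, and set
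$$
\psi_i(v)=(v_i^*-v_{i+1}^*)\operatorname{sign}(v_y).
$$
The gap is continuous, and the sign is locally constant wherever the gap is positive. So $\psi_i$ is continuous and odd.

Write $v(\theta)=(f(\theta)_y/\sigma_y)_{y\in S}$. The map
$$
\theta\mapsto\Big((f(\theta)_y)_{y\notin S},\ (\psi_i(v(\theta)))_{1\le i<j}\Big)
$$
is continuous and odd. It has $(m-n)+(j-1)=d-k-1$ coordinates, which is the dimension of the unit sphere of $L$. By Fact A it vanishes at some $\theta$. The vector $f=f(\theta)$ is then supported on $S$, and $|f_y|/\sigma_y$ attains its maximum $M$ for at least $j$ labels $y$.

Since $u=u(\theta)$ is orthogonal to $\theta$, we have $\|\theta+u\|\ge1$. Apply (8) at $\pm x_0$, where $x_0=(\theta+u)/\|\theta+u\|$. This gives
$$
2(1-\varepsilon)\le\langle W(x_0)-W(-x_0),f\rangle\le2M\omega(S).\tag{10}
$$
In particular $M>0$. For any $x\in B$, adding the estimates (8) at $x$ and $-x$ cancels the linear term, so
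$$
|\langle W(x)+W(-x),f\rangle|\le2\varepsilon.\tag{11}
$$

For some sign $\zeta$, at least $j/2$ labels satisfy $\zeta f_y=M\sigma_y$. Let $S'$ consist of $\lceil j/2\rceil$ of them. Coordinatewise,
$$
\sigma\mathbf 1_{S'}\le\tfrac12\big(\sigma\mathbf 1_S+\zeta f/M\big).
$$
By (11) and then (10),
$$
\omega(S')\le\frac12\Big(\omega(S)+\frac\varepsilon M\Big)\le\frac{\omega(S)}{2(1-\varepsilon)},
$$
which proves (9).

*Step 3: iteration.* Let $A=\max\{6,4C_0\}^3$ and start with $S=[m]$. While $n=|S|\ge As$, apply Step 2 with
$$
\rho=(s/n)^{1/3},\qquad k=\lceil\rho n\rceil.
$$
Here $k+s\le3\rho n\le n/2$ and $\varepsilon\le2C_0\rho\le1/2$. Hence $n/4\le|S'|\le n/2$, and
$$
\frac{\omega(S')}{|S'|}\le\frac1{(1-2C_0\rho)(1-3\rho)}\,\frac{\omega(S)}{|S|}\le e^{(4C_0+6)\rho}\,\frac{\omega(S)}{|S|}.
$$
The successive values of $\rho$ are at most one and grow by a factor of at least $2^{1/3}$, so their sum is less than five. The final set therefore satisfies
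$$
2s\le\min\{m,As/4\}\le|S|<As,\qquad\omega(S)\le e^{5(4C_0+6)}\frac{As}m\,\omega([m]).
$$
Finally, $\max_x\sum_{y\in S}\sigma_yW_y(x)\le2\omega(S)$ and $\omega([m])\le\max_x\sum_y\sigma_yW_y(x)$. ∎

**Proof of Proposition 12.** Here $m=d+s\le2d\le2^d$.

First suppose that $w(T(W^i))>\sqrt s$ for at least half the workers. Then $\frac1N\sum_iT(W^i)$ has width at least $\sqrt s/2$, so it contains a vector of norm at least $\frac12\sqrt{s/d}$. Thus there are pairs $(x_i,p_i),(x_i',p_i)\in K(W^i)$ with $\|\bar x-\bar x'\|\ge\sqrt{s/d}$. The two families have the same message law. Applying Lemma 7 to both gives $\sqrt{s/d}\le2\sqrt{66\,\mathcal R}$, as required.

Otherwise, at least half the encoders satisfy $w(T(W))\le\sqrt s$. Set $\lambda=d^2/s^{3/2}$. We claim that each of these encoders has $\Phi\ge c\sqrt s$, for a small absolute constant $c>0$.

Suppose that $\Phi<c\sqrt s$, and define
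$$
\sigma_y=d\sqrt{c/s}+\mathbb E[f_G(y)_+].
$$
By Lemma 8(iii), $\max_x\sum_y\sigma_yW_y(x)\le3d\sqrt{c/s}$. Lemma 13 gives a set $S$ of size $n\ge2s$ with
$$
\max_x\sum_{y\in S}\sigma_yW_y(x)\le3C_1\sqrt{cs}.
$$
There are $m-n\le d-1$ messages outside $S$. By Lemma 5, their probabilities are constant on a compact set $Z$ with
$$
w(Z)\ge\gamma_{n-s}\ge\sqrt n/2.
$$
Apply Lemma 10 with $\mu=8^{-4}$ and $\tau_y=\sigma_y/\mu$. Its hypothesis holds because $\mathbb EU_y\le\mathbb E[f_G(y)_+]/\tau_y\le\mu$. We obtain
$$
\frac{\sqrt n}2\le c\sqrt s+\frac{\sqrt n}4+6\cdot8^4C_1\sqrt{cs}.
$$
Since $n\ge2s$, this is false for a sufficiently small absolute $c$. The claim follows.

The remaining encoders have $\Phi\ge0$, so $\bar\Phi\ge c\sqrt s/2$. Lemma 9 now gives $\mathcal R\gtrsim\min\{s/d,\ d^2/(sN)\}$. ∎

### 6.4 Combining the Bounds

**Proof of Theorem 6.** For $m\ge2d$, use Proposition 11.

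For $m<2d$, put $k=\max\{m-d,1\}$. By monotonicity in $m$, Proposition 12 applies with any integer $s\in[k,d]$. Let $s_*$ be as in (4). Choose $s=d$ if $s_*\ge d$, choose $s=\lceil s_*\rceil$ if $k<s_*<d$, and choose $s=k$ otherwise. This gives
$$
\mathcal E(N,d,m)\gtrsim\min\Big\{1,\sqrt{\frac dN},\frac{d^2}{kN}\Big\}.\tag{12}
$$
If $m>d$, then $\log(m/d)\asymp k/d$, and (12) is the required bound.

If $m\le d$, Theorem 3 gives $\mathcal E\ge(d+1-m)/(2d)$. This suffices for $N>d^3$, because then $\sqrt{d/N}<1/d$. For $N\le d^3$, (12) with $k=1$ also gives $\mathcal E\gtrsim\min\{1,\sqrt{d/N}\}$. Averaging the two bounds completes the proof. ∎

## 7 Conclusion

Equation (1) measures how much any protocol without shared randomness can gain over vqSGD. With at least $2d$ messages and $N\ge d$ workers, unbiased convex-hull quantization with a suitable point set is optimal up to a constant. Close to $d$ messages, bias and worker-dependent codebooks give a polynomial improvement, and the scheme of Sec. 4 achieves all of it. With at most $d$ messages, the error cannot fall below (2).

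The lower bounds apply in particular to locally private protocols. We make no privacy claim for the improved scheme, and we have not optimized the constants in (1).

## References

[1] J. Acharya and Z. Sun. Communication complexity in locally private distribution estimation and heavy hitters. ICML, 2019.

[2] I. Bárány and Z. Füredi. Approximation of the sphere by polytopes having few vertices. *Proc. AMS* 102, 1988.

[3] L. P. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR* 21, 2020.

[4] B. Carl and A. Pajor. Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.* 94, 1988.

[5] W.-N. Chen, P. Kairouz and A. Özgür. Breaking the communication-privacy-accuracy trilemma. NeurIPS, 2020. arXiv:2007.11707.

[6] V. Gandikota, D. Kane, R. K. Maity and A. Mazumdar. vqSGD: Vector quantized stochastic gradient descent. arXiv:1911.07971.

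[7] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

[8] E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mat. Sb.* 136, 1988.

[9] M. Gromov. Isoperimetry of waists and concentration of maps. *GAFA* 13, 2003.

[10] A. Javanmard, D. P. Woodruff and V. Mirrokni. SSTQ: Privacy-preserving vector quantization via subsampled stochastic TurboQuant. arXiv:2608.05127.

[11] M. Kochol. Constructive approximation of a ball by polytopes. *Math. Slovaca* 44, 1994.

[12] Y. Memarian. On Gromov's waist of the sphere theorem. *J. Topol. Anal.* 3, 2011. arXiv:0911.3972.

[13] V. D. Milman. Operators of class $C_0$ and $C_0^*$. *Teor. Funkcii Funkcional. Anal. i Priložen.* 10, 1970.

[14] A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. AMS* 97, 1986.

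[15] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[16] A. T. Suresh, F. X. Yu, S. Kumar and H. B. McMahan. Distributed mean estimation with limited communication. ICML, 2017.

[17] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. AMS* 108, 1990.

[18] M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA* 6, 1996.

[19] K. E. Tikhomirov. On the distance of polytopes with few vertices to the Euclidean ball. *Discrete Comput. Geom.* 53, 2015.

[20] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[21] Y. Zhang, J. C. Duchi, M. I. Jordan and M. J. Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. NIPS, 2013.
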